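# The Sharp Cost of Freezing Inactive Variables in Smooth Convex Optimization When the Eigenvalue Tail Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex functions on $\mathbb R^P$ with an $L_1$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. The ASTARS algorithm of Hall and Carey searches only a $j$-dimensional active subspace. Its analysis bounds the resulting loss by $R\sqrt T$, where $T$ bounds the sum of the discarded eigenvalues. We show that this bound is false and find its replacement. If $j\ge1$, $P\ge 3j+7$ and $T\le e^{-j-4}L_1^2R^2/P$, then the worst-case loss, under the best finite-variance sampling density fixed in advance, is
$$L_1R^2\left(\frac{PT}{L_1^2R^2}\right)^{2/(j+4)}\sqrt{\frac{j}{j+\ln P}}$$
up to absolute constants. An isotropic Gaussian density attains this order. If a derivative-free method may also explore $k$ inactive directions, with $j+k$ at most a small constant times $P$, then $j+\ln P$ becomes $j+\ln P+k$. Random directions attain this bound with exact function values. Under the Gaussian density, no adaptive method improves its order, even when given the entire sensitivity matrix.

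## 1. Introduction

In this paper, we determine how much accuracy a small active subspace eigenvalue tail can guarantee in smooth convex optimization. The guarantee has an exponent that decays with the active dimension, and it depends on the ambient dimension. We show that neither feature can be removed by a better fixed sampling density.

Let $\mathcal F$ be the class of convex $f:\mathbb R^P\to\mathbb R$ with an $L_1$-Lipschitz gradient and a minimizer $x^*$ satisfying $\|x^*\|\le R$. We write $f^*=f(x^*)$ and start all methods at $0$. Norms are Euclidean, and $\Pi_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. The letters $c,C$ denote positive absolute constants.

### 1.1. Derivative-Free Optimization in a Subspace

Suppose evaluations $\hat f$ of $f$ carry i.i.d. additive noise with mean zero and variance $\sigma^2>0$. Chen and Wild [1] adapted the Gaussian random search of Nesterov and Spokoiny [2] to this setting, obtaining the STARS algorithm. Hall and Carey [3] proposed *Active STARS (ASTARS)*, which runs STARS in a subspace $\mathcal A$ of dimension $1\le j<P$.

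> **Algorithm 1: ASTARS [3].** Set $x^{(0)}=0$, $h=(4L_1(j+4))^{-1}$ and $\mu^4=8\sigma^2j/(L_1^2(j+6)^3)$. For $i=0,\dots,M-1$, draw a standard Gaussian vector $u$ in $\mathcal A$ and set
> $$x^{(i+1)}=x^{(i)}-h\,\frac{\hat f(x^{(i)}+\mu u)-\hat f(x^{(i)})}{\mu}\,u .$$

The variables in $\mathcal I=\mathcal A^\perp$ stay frozen, so some error may remain however long the method runs.

### 1.2. Active Subspaces and the Eigenvalue Tail

A *sampling density* $\pi_\Lambda$ is a probability density on $\mathbb R^P$ with finite second moments, chosen independently of $f$. The *sensitivity matrix* is
$$W=\int\nabla f\,\nabla f^\top\,\pi_\Lambda\,dx,$$
with eigenvalues $q_1\ge\dots\ge q_P$. The *active subspace (AS)* is spanned by its first $j$ eigenvectors. For any $j$-dimensional subspace, define
$$\operatorname{res}(\mathcal A)=\int\|\Pi_{\mathcal I}\nabla f\|^2\,\pi_\Lambda\,dx .$$
The AS minimizes this residual, and the minimum is the *tail* $q_{j+1}+\dots+q_P$.

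ASTARS Corollary 4 of [3] asserts that the AS satisfies
$$f(\Pi_{\mathcal A}x^*)-f^*\le\|\Pi_{\mathcal I}x^*\|\sqrt{q_{j+1}+\dots+q_P}. \tag{1}$$
The main convergence result for ASTARS (Theorem 5 there) rests on (1), and FAASTARS Corollary 3 is a perturbed version of it. The proof treats the gradient at one mean-value point as though that point were drawn from $\pi_\Lambda$. We show that (1) itself fails, and we determine what holds instead.

Constantine, Dow and Wang [4] showed that the tail controls *mean-square* approximation error under a Poincaré inequality. Guarantees for optimization have used stronger assumptions. Cartis et al. [5] and Wang et al. [6] treat functions that are exactly constant along $\mathcal I$, the latter using random embeddings. Cosson et al. [7] bound the inactive gradient at every point.

On the negative side, Balkanski and Singer [8] showed that convex functions can be learnable from samples yet require exponentially many samples to optimize. Recent lower bounds for exact function values [9, 10, 11] concern classes with no constraint on $W$. We know of no earlier sharp relation between the tail and the optimization error.

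Our lower bounds borrow two devices. One hides a direction behind a symmetric function using concentration of measure [12, 13]. The other smooths a maximum by infimal convolution [14].

<div align="center">∗ ∗ ∗</div>

Section 2 states the upper and lower bounds. Section 3 applies them in three examples, and Section 4 discusses their limitations. All four statements of Section 2 are proved in the technical report that follows the references.

## 2. Methods

Throughout, we assume $0<T\le e^{-j-4}L_1^2R^2/P$. For integers $k\ge0$, set
$$\beta=\left(\frac{PT}{L_1^2R^2}\right)^{2/(j+4)}\le e^{-2},\qquad \Phi_k=L_1R^2\,\beta\,\sqrt{\frac{j}{j+\ln P+k}} .$$
Let $\gamma$ be the density of $N(0,(R^2/j)I_P)$.

### 2.1. What a Small Tail Guarantees

The first result applies to any subspace with a small residual, including an estimated AS.

**Theorem 1.** *Let $\pi_\Lambda=\gamma$ and $f\in\mathcal F$. Let $\mathcal A$ have dimension $1\le j<P$ and $\operatorname{res}(\mathcal A)\le T$.*

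*(a) We have $f(\Pi_{\mathcal A}x^*)-f^*\le10\,\Phi_0$.*

*(b) Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathcal I$, and let*
$$\mathcal S_k=\Big\{y+\sum_i\xi_ig_i:\ y\in\mathcal A,\ \|y\|\le R,\ \|\xi\|\le R\Big\}.$$
*Then $\mathbb E\min_{\mathcal S_k}f-f^*\le20\,\Phi_k$.*

Part (a) gives a corrected convergence statement.

**ASTARS Corollary 2.** *Under the assumptions of Theorem 1, Algorithm 1 satisfies*
$$\frac1{M+1}\sum_{i=0}^M\big(\mathbb Ef(x^{(i)})-f^*\big)\le\frac{4L_1(j+4)R^2}{M+1}+2\sigma(j+4)+20\,\Phi_0 .$$

### 2.2. What No Density or Method Can Improve

**Theorem 3.** *Let $j\ge1$ and $P\ge3j+7$. For every sampling density there is an $f\in\mathcal F$ with $q_j>q_{j+1}$ and $q_{j+1}+\dots+q_P\le T$ whose exact AS satisfies*
$$\inf_{\mathcal A}f-f^*\ge c\,\Phi_0 .$$

We next allow a method to leave $\mathcal A$. A *rank-$k$ method* is given $\mathcal A$ and evaluates $f$ exactly at finitely many points, whose projections onto $\mathcal I$ span at most $k$ dimensions. It may be adaptive and randomized, and it may output any $\hat x\in\mathbb R^P$. Every method that makes at most $k$ evaluations outside $\mathcal A$ is of this type. Methods with noisy evaluations are included, since the noise can be simulated.

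**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following hold when $j\ge1$ and $j+k\le c_0P$.*

*(a) For every sampling density and every rank-$k$ method, there are $f\in\mathcal F$ and a $j$-dimensional $\mathcal A$ with $\operatorname{res}(\mathcal A)\le T$ such that*
$$\mathbb P\big(f(\hat x)-f^*\ge c\,\Phi_k\big)\ge1/2. \tag{2}$$

*(b) For $\pi_\Lambda=\gamma$, there is a matrix $W$ with $q_j>q_{j+1}$ and tail at most $T$ that has the following property. Every rank-$k$ method, given $W$ and its exact AS, satisfies (2) for some $f\in\mathcal F$ with sensitivity matrix $W$.*

**Remark.** Evaluating $f$ on a sufficiently fine finite grid in $\mathcal S_k$ is a rank-$k$ method with expected error at most $21\Phi_k$ under $\gamma$. Thus Theorem 4 is sharp in all its parameters, up to an absolute constant.

Two mechanisms explain the rate. Take $L_1=R=1$. An inactive slope $\varepsilon$ can be hidden under an active quadratic, except within distance about $\sqrt\varepsilon$ of that quadratic's minimizer. The slope then contributes about $\varepsilon^{2+j/2}$ to the tail, which gives the exponent. Even in this region, a much shallower cone can cover the slope at almost every sample, which gives the factor $P$.

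## 3. Results

We take $L_1=R=1$ in these examples.

**Example 1. (Two variables)** Let $P=2$, $j=1$, $\pi_\Lambda=\gamma$ and $0<\varepsilon\le10^{-4}$. Define
$$f(y,t)=\frac{y^2}4+\frac12\min_{\bar y,\bar t}\Big[\max\Big\{\frac{\bar y^2}2,\ \varepsilon\big(\tfrac12-\bar t\big)\Big\}+\frac{(y-\bar y)^2+(t-\bar t)^2}2\Big].$$
This is the function of Lemma 5 below with $a=0$ and $\kappa=0$. It has a minimizer at $(0,\frac12)$, and $W$ is diagonal because $f$ is even in $y$. The lemma gives $W_{yy}\ge1/4$ and
$$W_{tt}\le\varepsilon^2\,\mathbb P\big(y^2\le8\varepsilon|\tfrac12-t|\big)\le\varepsilon^2\sqrt{16\varepsilon/\pi}\,(5/4)^{1/4}\le3\varepsilon^{5/2}.$$
The AS is therefore the $y$-axis, where the lemma gives $f-f^*\ge\varepsilon/10$. The right side of (1) is at most $\frac{\sqrt3}2\varepsilon^{5/4}<\varepsilon/10$. Hence (1) fails, by an unbounded factor as $\varepsilon\to0$.

**Example 2. (Constant error from a polynomially small tail)** Let $P\ge e^5$, $j=\lceil\ln P\rceil$ and $T=P^{-3}$. Then $e^{-4}\le\beta\le e^{-2}$. By Theorem 3, every sampling density admits a function with tail at most $P^{-3}$ whose error exceeds an absolute constant everywhere on its AS.

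**Example 3. (The claimed complexity is unattainable)** Fix $j$ and $\beta$, take $\pi_\Lambda=\gamma$, and let $P\to\infty$. Then $\sqrt T=\beta^{1+j/4}/\sqrt P$. For sufficiently small noise, ASTARS Theorem 5 of [3] would give expected error $3\sqrt T$ from $O(\sqrt P)$ evaluations.

Theorem 4(b), with $k=\lfloor c_0P\rfloor-j$, instead gives worst-case expected error at least $c\beta^{-j/4}\sqrt T$. When $\beta$ is a sufficiently small constant, every method therefore needs $\Omega(P)$ evaluations to guarantee the claimed accuracy. This holds even with exact values and knowledge of $W$.

## 4. Conclusion and Discussion

Table 1 summarizes the bounds.

**Table 1.** Error for $L_1=R=1$, under the assumptions of Section 2.

| Setting | Error |
|---|---|
| AS only, as claimed in [3] | $\sqrt T$ (false) |
| AS only, best fixed density | $\Theta\big((PT)^{2/(j+4)}\sqrt{j/(j+\ln P)}\big)$ |
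| AS and $k$ further directions, density $\gamma$ | $\Theta\big((PT)^{2/(j+4)}\sqrt{j/(j+\ln P+k)}\big)$ |

ASTARS keeps its iteration count $O(jL_1R^2/\epsilon_{\rm tol})$ for tolerances above a constant multiple of $\sigma j+\Phi_0$. However, halving $\Phi_0$ requires dividing the tail by $2^{(j+4)/2}$. An eigenvalue threshold that is adequate for mean-square approximation can thus be far too weak for optimization.

Our restriction on $T$ excludes little when $k=0$. For larger $T$, Theorem 3 with $\beta=e^{-2}$ already gives error $cL_1R^2/\sqrt{\ln P}$, while smoothness alone bounds the error by $L_1R^2/2$.

Two questions remain open. Theorem 4 is sharp in the number of inactive directions, but we do not determine the optimal number of evaluations. Also, our sampling densities are fixed before $f$ is seen, so the lower bounds do not cover densities adapted to $f$, such as those arising in the retraining scheme of [3].

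## References

1. R. Chen and S. Wild, *Randomized derivative-free optimization of noisy convex functions*, arXiv:1507.03332.
2. Yu. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math. 17 (2017).
3. J. R. Hall and V. Carey, *Accelerating derivative-free optimization with dimension reduction and hyperparameter learning*, arXiv:2101.07444.
4. P. Constantine, E. Dow and Q. Wang, *Active subspace methods in theory and practice*, SIAM J. Sci. Comput. 36 (2014).
5. C. Cartis, X. Liang, E. Massart and A. Otemissov, *Learning the subspace of variation for global optimization of functions with low effective dimension*, arXiv:2401.17825.
6. Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas, *Bayesian optimization in a billion dimensions via random embeddings*, J. Artificial Intelligence Res. 55 (2016).
7. R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh and D. Shah, *Gradient descent for low-rank functions*, arXiv:2206.08257.
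8. E. Balkanski and Y. Singer, *The sample complexity of optimizing a convex function*, COLT 2017.
9. P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization*, arXiv:2607.13335.
10. H. Zhang, C. Zhang, Z. Qi and Z. Lin, *Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization*, arXiv:2607.16558.
11. Y. Dorn et al., *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345.
12. Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, NIPS 2015.
13. A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, NIPS 2016.
14. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015).
15. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.
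16. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

---

## Technical Report

We first collect standard facts and prove the upper bounds. We then construct one family of hard functions and use it for both lower bounds.

### A.1. Preliminaries

Replacing $f(x)$ by $(f(Rx)-f^*)/(L_1R^2)$, and rescaling the density and noise accordingly, we assume $L_1=R=1$ and $f^*=0$. Then $T=\beta^{2+j/2}/P\le e^{-5}/P$.

For a standard Gaussian $u\in\mathbb R^n$ we use the following facts [2, Lemma 1], [15]:

- $\operatorname{Var}H(u)\le\mathbb E\|\nabla H(u)\|^2$ for $H\in C^1$ (the Poincaré inequality);
- $\mathbb E\|u\|^j\le(n+j)^{j/2}$;
- $\mathbb P(\|u\|^2\le n/2)\le e^{-n/16}$;
- $\frac14e^{-s^2}\le\mathbb P(u_1\ge s)\le e^{-s^2/2}$ for $s\ge0$.

The last lower bound follows by integrating $e^{-(s+v)^2/2}\ge e^{-s^2-v^2}$ over $v\ge0$.

The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Bounding the density of $y\sim N(0,\rho^2I_j)$ on a ball therefore gives
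$$\mathbb P(\|y-a\|\le r)\le\Big(\frac{er^2}{j\rho^2}\Big)^{j/2}\exp\Big(-\frac{(\|a\|-r)_+^2}{2\rho^2}\Big). \tag{3}$$

We also use two facts of convex analysis [16, Chapters 3 and 6]. For finite convex $F$, the Moreau envelope $\min_{\bar x}\{F(\bar x)+\frac12\|x-\bar x\|^2\}$ is convex. Its gradient is 1-Lipschitz and equals $x-\bar x\in\partial F(\bar x)$, where $\bar x$ is the unique minimizer. Second, the subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of those attaining the maximum.

### A.2. Upper Bounds and ASTARS Convergence

*Proof of Theorem 1.* Write $x=(y,z)\in\mathcal A\times\mathcal I$, $x^*=(y^*,z^*)$ and $\Delta=f(y^*,0)$. Put $r=e\sqrt\beta\le1$, and define
$$Y\sim N(y^*,r^2I_j/j),\qquad Z\sim N(0,I_{P-j}/j),\qquad H(z)=\mathbb Ef(Y,z).$$
The function $H$ is convex and $C^1$. Jensen's inequality gives $H(z)\ge f(y^*,z)$, and smoothness gives $H(z^*)\le r^2/2\le4\beta$.

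Let $\ell$ be the density of $Y$ relative to $N(0,I_j/j)$. A Gaussian integral shows that the second moment of $\ell$ under that reference law is
$$(r^2(2-r^2))^{-j/2}\exp\Big(\frac{j\|y^*\|^2}{2-r^2}\Big)\le r^{-j}e^{j\|y^*\|^2}.$$
Apply Cauchy–Schwarz to $\nabla H(z)=\mathbb E\nabla_zf(Y,z)$, and use $\|y^*\|^2+\|z^*\|^2\le1$. This gives
$$D^2:=\mathbb E\|\nabla H(Z)\|^2\le r^{-j}e^{j\|y^*\|^2}T\le e^{-j\|z^*\|^2}\beta^2/P. \tag{4}$$
The Poincaré inequality gives $\operatorname{Var}H(Z)\le D^2$. Since $\mathbb E\|Z-z^*\|^2\le P$, convexity yields
$$\Delta\le H(0)\le\mathbb EH(Z)\le H(z^*)+\mathbb E\langle\nabla H(Z),Z-z^*\rangle\le5\beta. \tag{5}$$

(a) Suppose $\Delta>0$, and let $g=\nabla_zf(y^*,0)$. From $0=f(x^*)\ge\Delta+\langle g,z^*\rangle$ we get $\|g\|\ge\Delta$. We also have $H(Z)\ge f(y^*,Z)\ge\langle g,Z\rangle$. The Gaussian tail bound, (5) and Chebyshev's inequality give
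$$\frac14\exp\Big(-\frac{49j\beta^2}{\|g\|^2}\Big)\le\mathbb P(\langle g,Z\rangle\ge7\beta)\le\mathbb P(H(Z)\ge7\beta)\le\frac1{4P}.$$
Hence $\Delta\le7\beta\sqrt{j/\ln P}$. Together with (5), this gives
$$\Delta\le7\beta\sqrt{j/\max\{j,\ln P\}}\le10\,\Phi_0 .$$

(b) The case $z^*=0$ is trivial. Otherwise, the density of $z^*+Z$ relative to $Z$ has second moment $e^{j\|z^*\|^2}$. Cauchy–Schwarz and (4) give
$$\mathbb EH(z^*+Z)\le\mathbb EH(Z)+De^{j\|z^*\|^2/2}\le6\beta. \tag{6}$$
Let $k\ge3$, $v=z^*/\|z^*\|$, $\alpha_i=\langle g_i,v\rangle$ and $\xi=\|z^*\|\alpha/\|\alpha\|^2$. Then
$$\sum_i\xi_ig_i=z^*+\vartheta Z',\qquad \vartheta=\sqrt j\,\|\xi\|\le\sqrt j/\|\alpha\|,$$
where $Z'\sim N(0,(I-vv^\top)/j)$ is independent of $\alpha$. Jensen's inequality and (6) give $\mathbb Ef(y^*,z^*+Z')\le6\beta$.

If $\vartheta\le1$, then $(y^*,z^*+\vartheta Z')\in\mathcal S_k$, and by convexity its value is at most $\vartheta f(y^*,z^*+Z')$. If $\vartheta>1$, the point $(y^*,0)\in\mathcal S_k$ has value at most $5\beta\le6\beta\vartheta$. Since $\mathbb E\|\alpha\|^{-2}=1/(k-2)$,
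$$\mathbb E\min_{\mathcal S_k}f\le6\beta\sqrt{j/(k-2)}\le11\beta\sqrt{j/k}.$$
For $k=1,2$, the last bound follows from (5). Combining with (a), for all $k\ge0$ we obtain the bound $11\beta\sqrt{j/\max\{j,\ln P,k\}}\le20\Phi_k$. ∎

*Proof of ASTARS Corollary 2.* Let $\phi=f|_{\mathcal A}$ and $\phi_\mu(y)=\mathbb E\phi(y+\mu u)$. By [2], $\phi_\mu$ is convex and $\phi\le\phi_\mu\le\phi+\mu^2j/2$. Also by [2], the vector $\mu^{-1}(\phi(y+\mu u)-\phi(y))u$ has mean $\nabla\phi_\mu(y)$ and second moment at most
$$2(j+4)\|\nabla\phi(y)\|^2+\mu^2(j+6)^3/2 .$$
Noise preserves the mean and adds $2\sigma^2j/\mu^2$ to the second moment. Smoothness gives $\|\nabla\phi\|^2\le\|\nabla f\|^2\le2f$.

Put $r_i=\|x^{(i)}-\Pi_{\mathcal A}x^*\|$ and
$$V=\frac{\mu^2(j+6)^3}2+\frac{2\sigma^2j}{\mu^2}=\frac{3\sigma}{\sqrt2}\sqrt{j(j+6)^3}.$$
Expanding one step, we get
$$\begin{aligned}\mathbb E[r_{i+1}^2\mid x^{(i)}]&\le r_i^2-2h\big(f(x^{(i)})-\Delta-\mu^2j/2\big)+h^2\big(4(j+4)f(x^{(i)})+V\big)\\&=r_i^2-h\big(f(x^{(i)})-2\Delta-\mu^2j-hV\big).\end{aligned}$$
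Here $\mu^2j\le\sqrt8\,\sigma\le0.6\,\sigma(j+4)$ and $hV\le1.1\,\sigma(j+4)$. Sum over $i=0,\dots,M$, and use $r_0\le1$ and Theorem 1(a). ∎

### A.3. The Hard Functions

Write $x=(y,t,w)\in\mathbb R^j\times\mathbb R\times\mathbb R^{N-j-1}$ and $z=(t,w)$. Given $a\in\mathbb R^j$ with $\|a\|\le1/2$, $0<\varepsilon\le1/200$ and $\kappa,\theta\in[0,1]$, define
$$\begin{aligned}p(z)&=\varepsilon\max\big\{\tfrac12-t,\ \kappa\big(\|w\|+\theta(\tfrac12-t)\big)\big\},\\ F(x)&=\max\big\{\tfrac12\|y-a\|^2,\ p(z)\big\},\\ f_0(x)&=\tfrac14\|y-a\|^2+\tfrac12\min_{\bar x}\big\{F(\bar x)+\tfrac12\|x-\bar x\|^2\big\}.\end{aligned}$$
The parameter $\theta$ is needed only for Theorem 4(b). Define the *tube* and the *exposed set* by
$$\mathcal U=\{\|y-a\|^2\le8p(z)\},\qquad\mathcal E=\{\kappa\|w\|\le|t|+1\}.$$

**Lemma 5.** *The function $f_0$ is convex, has a 1-Lipschitz gradient, and attains its minimum $0$ at $(a,\frac12,0)$. Moreover:*

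*(i) $\nabla_yf_0(x)=m(x)(y-a)$ for a scalar $m(x)\ge1/2$.*

*(ii) $\|\nabla_zf_0\|$ is at most $\varepsilon$ everywhere, at most $\kappa\varepsilon$ off $\mathcal E$, and zero off $\mathcal U$.*

*(iii) If $f_0(x)<\varepsilon/10$, then $\|y\|\le1$, $t>1/4$ and $\kappa\|w\|\le2t$.*

*Proof.* The opening claims follow from A.1, since $F\ge0=F(a,\frac12,0)$. At the minimizing $\bar x$, there are $\lambda\in[0,1]$ and $g\in\partial p(\bar z)$ with
$$y-\bar y=\lambda(\bar y-a),\qquad z-\bar z=(1-\lambda)g=2\nabla_zf_0(x). \tag{7}$$
Here $\lambda=1$ if $\frac12\|\bar y-a\|^2>p(\bar z)$, and $\lambda=0$ if the reverse strict inequality holds. Part (i) follows with $m=\frac12+\frac{\lambda}{2(1+\lambda)}$.

Since $p$ is $\sqrt2\varepsilon$-Lipschitz, $\|\nabla_zf_0\|\le\varepsilon$ and $\|z-\bar z\|\le1/4$. Off $\mathcal E$ we therefore have
$$\kappa\|\bar w\|>|t|+\tfrac34\ge|\tfrac12-\bar t|\ge(1-\kappa\theta)(\tfrac12-\bar t).$$
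Thus only the second branch of $p$ attains the maximum at $\bar z$, and $\|g\|\le\sqrt2\kappa\varepsilon$.

If $\nabla_zf_0\ne0$, then $\lambda<1$, so $\frac12\|\bar y-a\|^2\le p(\bar z)$. By (7) and the subgradient inequality, $p(\bar z)\le p(z)$. Also $\|y-a\|\le2\|\bar y-a\|$. Hence $x\in\mathcal U$, which proves (ii).

Finally, $f_0\ge\frac14\|y-a\|^2$, and the Lipschitz bound on $p$ gives $f_0\ge\frac12(p(z)-\varepsilon^2)$. So $f_0<\varepsilon/10$ implies $\|y\|\le1$ and $p(z)<\varepsilon/4$. The latter gives $t>1/4$ and $\kappa\|w\|<\frac14+\kappa\theta(t-\frac12)\le2t$. ∎

We next show that samples rarely fall in the tube, and much more rarely in its exposed part.

**Lemma 6.** *Let $N\ge2j+6$, $K\ge4\sqrt j$, $\kappa=\min\{1,K/\sqrt N\}$ and $B=\varepsilon K/\sqrt j$. Suppose one of the following holds:*

*(A) $\|a\|=1/2$, $\theta=0$, and $X\in\mathbb R^N$ is rotation invariant and almost surely nonzero;*

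*(B) $a=0$, $\theta\in[0,1]$, and $X\sim N(0,I_N/j)$.*

*Then $\mathbb P(X\in\mathcal U)\le(CB)^{j/2}$. If $\kappa<1$, then also*
$$\mathbb P(X\in\mathcal U\cap\mathcal E)\le(CB)^{j/2}e^{-cK^2}.$$

*Proof in case (A).* Condition on $\|X\|^2=\rho^2N/2$, and put $d=j+1$. The density of $u=(y,t)$ is
$$\frac{\Gamma(N/2)}{\Gamma((N-d)/2)}\Big(\frac{\pi\rho^2N}2\Big)^{-d/2}\Big(1-\frac{2\|u\|^2}{\rho^2N}\Big)_+^{(N-d-2)/2}\le(\pi\rho^2)^{-d/2}e^{-\|u\|^2/(2\rho^2)}.$$
We used that the ratio of Gamma functions is at most $(N/2)^{d/2}$ and that $N-d-2\ge N/2$. At the cost of a factor $2^{d/2}$, we may therefore bound events in $(y,t)$ under the law $N(0,\rho^2I_d)$. Denote this law by $\mathbb Q$, and write $t=\rho\zeta$.

The inequality $se^{1-s}\le1$ with $s=1/(32j\rho^2)$ gives $(e/(j\rho^2))^{j/2}e^{-1/(64\rho^2)}\le32^{j/2}$. Hence (3) implies
$$\mathbb Q(\|y-a\|\le r)\le(32r^2)^{j/2}e^{-1/(64\rho^2)}\qquad(r\le1/4). \tag{8}$$
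For $r>1/4$ we have $32r^2>1$. Using (3) again, for every $r\ge0$,
$$\mathbb Q(\|y-a\|\le r)\le\big(32r^2/\max\{1,j\rho^2\}\big)^{j/2}. \tag{9}$$

Since $\kappa\|w\|\le K\rho$, the event $\mathcal U$ is contained in
$$\mathcal U'=\{\|y-a\|^2\le8\varepsilon(\tfrac12+\rho|\zeta|+\rho K)\}.$$
By (9) and $\rho/\max\{1,j\rho^2\}\le j^{-1/2}$,
$$\mathbb Q(\mathcal U'\mid\zeta)\le\big(384B(1+|\zeta|/\sqrt j)\big)^{j/2}\le(384B)^{j/2}e^{(j+\zeta^2)/4}. \tag{10}$$
As $\mathbb Ee^{\zeta^2/4}=\sqrt2$, the first claim follows.

Now let $\kappa<1$. On $\mathcal U\cap\mathcal E$ we have $\|y-a\|^2\le8\varepsilon(|t|+1)$, so $\|y\|\le|t|+1$ and
$$K\rho/\sqrt2=\kappa\|X\|\le3|t|+2 .$$
This leaves two possibilities.

- If $|\zeta|>K/10$, we use (10) and
$$\mathbb E\big[e^{\zeta^2/4}\mathbf 1_{|\zeta|>K/10}\big]\le e^{-K^2/800}\,\mathbb Ee^{3\zeta^2/8}=2e^{-K^2/800}.$$
- Otherwise $K\rho\le5$, $|t|\le1/2$ and $\|y-a\|^2\le12\varepsilon\le1/16$. By (8), this has $\mathbb Q$-probability at most $(384B)^{j/2}e^{-K^2/1600}$.

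Adding the two contributions proves the second claim.

*Proof in case (B).* By (3), $\mathbb P(\mathcal U\mid z)\le(8e\,p(z)_+)^{j/2}$. Since $p_+\le\varepsilon(\frac12+|t|+\kappa\|w\|)$, the Gaussian moment bound gives
$$\|p_+\|_{L^j}\le\varepsilon(2+K/\sqrt j)\le2B.$$
For any event $S$ determined by $z$, Cauchy–Schwarz then yields
$$\mathbb P(\mathcal U\cap S)\le(16eB)^{j/2}\,\mathbb P(S)^{1/2}.$$
This proves the first claim. If $\kappa<1$, consider
$$\mathcal G=\big\{\kappa\|w\|\ge K/(2\sqrt j),\ |t|<K/(4\sqrt j)\big\},$$
which is disjoint from $\mathcal E$. Its first condition reads $j\|w\|^2\ge N/4$, and $w$ has dimension at least $N/2$. Therefore
$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal G^c)\le e^{-N/32}+2e^{-K^2/32}\le3e^{-K^2/32}. \tag{11}$$
Taking $S=\mathcal E$ finishes the proof. ∎

**Choice of parameters.** Let $C\ge1$ and $c$ be the constants in Lemma 6. Set
$$K^2=C_1(j+\ln P+k),\qquad B=c_1\beta,\qquad\varepsilon=\frac{B\sqrt j}K=\frac{c_1}{\sqrt{C_1}}\,\Phi_k .$$
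Here $c_1=\min\{1/200,1/(9C)\}$, and the absolute constant $C_1\ge100$ is large enough that
$$16P^2(8C)^{j/2}e^{-cK^2}\le1. \tag{12}$$
Suppose also that $N\ge P/2$. In either case of Lemma 6, Lemma 5(ii) gives
$$\mathbb E\|\nabla_zf_0(X)\|^2\le\varepsilon^2\Big(\frac{K^2}N+\frac1P\Big)(CB)^{j/2}\le\frac{3jB^2(CB)^{j/2}}P\le\frac T{100}. \tag{13}$$
When $\kappa=1$, this uses only the bound on $\mathbb P(\mathcal U)$. The last step uses $3j\le9^{j/2}$.

### A.4. The Lower Bound for Every Density

*Proof of Theorem 3.* Let $\Sigma$ be the covariance of $\pi_\Lambda$, which is positive definite. Let $\mathcal V$ be spanned by its eigenvectors with eigenvalues at least $T$, and put $N=\dim\mathcal V$.

*Case 1: $N\ge P-j-1$.* Then $N\ge2j+6$ and $N\ge P/2$. Choose the parameters above with $k=0$, $\|a\|=1/2$ and $\theta=0$.

Let $O:\mathcal V\to\mathbb R^N$ be a uniformly random linear isometry, and let $x\sim\pi_\Lambda$ be independent of it. Then $O\Pi_{\mathcal V}x$ satisfies (A). By (13), we can fix $O$ so that, for $f=f_0\circ O\Pi_{\mathcal V}$, the $y$-subspace has residual at most $T/100$. The tail of $W$ is then at most $T/100$ as well.

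For a unit vector $v$ in the $y$-subspace, Lemma 5(i) gives
$$v^\top Wv\ge\tfrac14v^\top\Sigma v\ge T/4.$$
Hence $q_j\ge T/4>q_{j+1}$, and the exact AS $\mathcal A$ lies in $\mathcal V$.

Every $x\in\mathcal A$ has the form $W^{1/2}v$ with $\|v\|^2\le4\|x\|^2/T$. Let $\Pi_z$ be the projection onto the $z$-subspace. Then
$$\|z\|^2=\|\Pi_zW^{1/2}v\|^2\le\operatorname{tr}(\Pi_zW)\|v\|^2\le\|x\|^2/25 .$$
By Lemma 5(iii), however, $f(x)<\varepsilon/10$ would imply $\|z\|^2>\|x\|^2/17$. Thus $f\ge\varepsilon/10$ on $\mathcal A$, as required.

*Case 2: $N<P-j-1$.* Now $\mathcal V^\perp$ contains a $(j+1)$-dimensional subspace orthogonal to the mean of $\pi_\Lambda$. Choose orthonormal coordinates $x_1,\dots,x_{j+1}$ on it that are uncorrelated under $\pi_\Lambda$. They are centered, and we order their variances as $T>s_1\ge\dots\ge s_{j+1}>0$. Take
$$f(x)=\frac12\sum_{i<j}x_i^2+\frac14\Big(x_j-\frac12\Big)^2+\frac1{16}\Big(x_{j+1}-\frac12\Big)^2\in\mathcal F .$$
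The nonzero part of $W$ is $\operatorname{diag}(s_1,\dots,s_{j-1})\oplus W_2$, where
$$W_2=gg^\top+\operatorname{diag}(s_j/4,\ s_{j+1}/64),\qquad g=(1/4,\ 1/16)^\top .$$
The smaller eigenvalue of $W_2$ is at most $s_j/4$. The larger one satisfies $q\ge17/256+s_{j+1}/64>T$. Hence the smaller one is the entire tail, and $q_j>q_{j+1}$.

The leading eigenvector $(u_1,u_2)$ of $W_2$ satisfies
$$0<\frac{u_2}{u_1}=\frac{1/64}{q-1/256-s_{j+1}/64}\le\frac14 .$$
So $|x_{j+1}|\le|x_j|/4$ on the AS. At each of its points, either $|x_j|\ge1$ or $|x_{j+1}|\le1/4$. In both cases $f\ge1/256\ge\Phi_0/256$. ∎

### A.5. The Lower Bound for Every Method

*Proof of Theorem 4.* Use the parameters of A.3 with $N=P$. Since $P\ge1/c_0$, a sufficiently small $c_0$ ensures $K^2<P$ and $P\ge2j+6$. Thus $\kappa^2=K^2/P<1$.

*Step 1: a random $t$-axis cannot be found.* Fix $\mathcal A$ and its coordinates $y$. Let the $t$-axis be a uniform unit vector $b\in\mathcal I$, independent of the information initially given to the method. The value $f_0(y,z)$ depends on $b$ only through $t=\langle b,z\rangle$, because $f_0$ is radial in $w$ and $\|w\|^2=\|z\|^2-t^2$.

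Fix the method's random seed. Apply Gram–Schmidt to the inactive parts of its queries, and then to the inactive part $\hat z$ of its output. Pad by a fixed rule to obtain orthonormal $v_1,\dots,v_{k+1}\in\mathcal I$.

Each $v_i$ is determined by $\langle b,v_1\rangle,\dots,\langle b,v_{i-1}\rangle$. By induction, given these numbers, the remaining component of $b$ is uniform on a sphere in the orthogonal complement of $v_1,\dots,v_{i-1}$ in $\mathcal I$. So $(\langle b,v_i\rangle)_{i\le k+1}$ has the law of $k+1$ fixed coordinates of $b$. With the convention $0/0=0$, it follows that
$$\mathbb E\,\frac{\langle b,\hat z\rangle^2}{\|\hat z\|^2}\le\mathbb E\sum_{i\le k+1}\langle b,v_i\rangle^2=\frac{k+1}{P-j}\le\frac{2(k+1)}P .$$
By Lemma 5(iii), $f_0(\hat x)<\varepsilon/10$ forces the ratio on the left to be at least $\kappa^2/5$. Markov's inequality gives
$$\mathbb P\big(f_0(\hat x)<\varepsilon/10\big)\le10(k+1)/K^2\le1/10. \tag{14}$$

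*Step 2: part (a).* Take $\|a\|=1/2$ and $\theta=0$. Let $f=f_0\circ O$ for a uniformly random orthogonal matrix $O$, and give the method the span $\mathcal A$ of the first $j$ rows of $O$. Conditional on these rows, Step 1 applies.

By (13) and Markov's inequality, $\mathbb P(\operatorname{res}(\mathcal A)>T)\le1/100$. With probability at least $0.89$, we therefore have both $\operatorname{res}(\mathcal A)\le T$ and $f(\hat x)\ge\varepsilon/10$. Hence some fixed $O$ with residual at most $T$ satisfies (2).

*Step 3: part (b).* Take $a=0$ and $\pi_\Lambda=\gamma$. We choose $\theta$ so that $W$ carries no information about $b$. Invariance under orthogonal maps of $y$ and of $w$ gives
$$W=\operatorname{diag}(qI_j,\ \omega_t,\ \omega_wI_{P-j-1}).$$
Lemma 5(i) gives $q\ge1/(4j)>T$. By (13), the other eigenvalues sum to at most $T/100$. For every $\theta$, the $y$-subspace is thus the exact AS.

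At $\theta=1$, every subgradient $g$ of $p$ satisfies $|g_t|\ge\kappa\varepsilon\ge\|g_w\|$. By (7), $\omega_t\ge\omega_w$.

At $\theta=0$, the proof of Lemma 5 shows that $\partial_tf_0=0$ off $\mathcal U\cap\mathcal E$. Lemma 6 gives
$$\omega_t\le\varepsilon^2(CB)^{j/2}e^{-cK^2}.$$
To bound $\omega_w$ from below, consider the event $\mathcal G\cap\{\|y\|^2\le B/4\}$. There
$$p(\bar z)\ge\varepsilon(\kappa\|w\|-\tfrac14)\ge B/4>\tfrac12\|\bar y\|^2,$$
so $\lambda=0$ in (7). Only the second branch of $p$ attains the maximum, and $\bar w\ne0$. Hence $\|\nabla_wf_0\|=\kappa\varepsilon/2$ on this event.

By (11), $\mathbb P(\mathcal G)\ge1/2$. The vector $y$ is independent of $\mathcal G$ and has a radially decreasing density, so
$$\mathbb P(\|y\|^2\le B/4)\ge(B/8)^{j/2}\,\mathbb P(\|y\|^2\le2)\ge\tfrac12(B/8)^{j/2}.$$
Using $\kappa^2\ge1/P$ and then (12), at $\theta=0$ we obtain
$$\omega_w\ge\frac1P\,\mathbb E\|\nabla_wf_0\|^2\ge\frac{\varepsilon^2}{16P^2}(B/8)^{j/2}\ge\omega_t .$$

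Finally, $F$ depends continuously on $\theta$, uniformly on compact sets. For fixed $x$, the unique minimizer $\bar x$ stays bounded by (7), so it is continuous in $\theta$. Since $\|\nabla_zf_0\|\le\varepsilon$, dominated convergence shows that $\omega_t$ and $\omega_w$ are continuous in $\theta$.

Some $\theta\in[0,1]$ therefore gives $\omega_t=\omega_w=:\omega$. For this choice,
$$W=q\,\Pi_{\mathcal A}+\omega\,\Pi_{\mathcal I}$$
for every direction $b$. Step 1 thus applies to a method that knows $W$, and by (14) some fixed $b$ satisfies (2). ∎
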